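# Dynamic Treatment Allocation When Individuals Can Delay Their Arrival

Claude

*Autonomous unpublished manuscript*

**Abstract.** A treatment rule that responds to the remaining budget rewards individuals who time their applications. We determine what this costs. A planner can treat a fraction $p$ of the $N$ individuals expected in a year, and each of them may postpone applying. The welfare regret in the best equilibrium of the best mechanism is $(1/120+o(1))\,\kappa p\log^2N$, where $\kappa$ is the slope of the treatment effect at the marginal individual. The constant is $1/24$ if treatment must be immediate, and $1/4$ under a publicly known eligibility cutoff. By comparison, regret is $O(\log N)$ with exogenous arrivals and of order $\sqrt N$ under a static rule. The first two lower bounds hold even if the planner conceals her budget. The upper bounds come from explicit mechanisms under which nobody gains from delay, even after seeing the entire history. We also solve the large-market problem with uncertain forecasts and general linear constraints. There the optimal policy treats a patient individual with the conditional probability that she would be treated in hindsight.

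## 1. Introduction

Suppose that an agency has a fixed annual budget for some treatment, and that individuals come to need it at random times. An efficient agency becomes more generous when spending falls behind schedule, and more selective when it runs ahead. But the agency observes when an individual applies, not when her need arose. Someone who would be refused today can wait and see whether the rule loosens. In this paper we find the best the agency can do against such behavior.

**Example 1.1. (Job training)** An employment office ranks the unemployed by their predicted gain from training and decides on each case at once. Unused funds expire in December. If the office spends down its surplus in the autumn, marginal candidates who lose their jobs in the spring will register late.

**Example 1.2. (Waiting lists)** A clinic can also put applicants on a list and call them back later. Late treatment is less effective, and patients can still choose when to come forward.

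**Example 1.3. (Posted prices)** A seller with a fixed inventory promises never to cut her price, so that customers have no reason to wait. She would like to know how much revenue this promise costs.

Our starting point is Adusumilli, Geiecke and Schilter (2019, hereafter AGS), who extend the treatment choice problem of Manski (2004) and Kitagawa and Tetenov (2018) to sequential arrivals under institutional constraints. Their key assumption is that the policy does not affect arrivals. They note that with a finite horizon the response to a policy cannot be estimated, and they suggest slowly varying policies as a guard against manipulation. Strategic behavior and the pooling of applicants are left for future work. Slow variation alone does not suffice: however slowly a cutoff moves, a person just outside it loses nothing by waiting. Hu, Li and Wager (2025) also take arrivals as exogenous. Munro (2025) studies strategic individuals, but they manipulate covariates rather than timing.

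We study the finite horizon budget problem of AGS with a planner who weights all dates equally. We allow every mechanism, including those that pool applicants, conceal information or induce delay in equilibrium. The smallest regret is $(K+o(1))\,\kappa p\log^2N$, where $K$ depends only on the instruments available:

| Instruments | $K$ |
|---|---|
| A publicly known cutoff | $1/4$ |
| Any rule that treats at the time of need or never | $1/24$ |
| Any mechanism | $1/120$ |

Thus nearly all of the gain from dynamic allocation survives strategic timing, although no mechanism matches the rate available under exogenous arrivals. Lotteries reduce the regret by a factor of six, and waiting lists by a further factor of five. Once lotteries are allowed, secrecy has no value at this order.

With exogenous arrivals ours is a multi-secretary problem, for which logarithmic regret is well understood (Lueker, 1998; Jasin, 2014; Bray, 2025). The closest results with strategic timing concern pricing. Chen and Farias (2018) deter waiting through a martingale condition on prices. Chen, Farias and Trichakis (2019) show that a fixed price is asymptotically optimal, with a loss of order $\sqrt N$. Chen and Jasin (2024) obtain a polylogarithmic upper bound with monotone prices. The idea of starting generously, so that all later corrections go in one direction, is theirs. Our constant $1/4$ gives the exact asymptotics of their problem with non-decreasing prices and binding inventory. We are not aware of an earlier lower bound that separates these problems from the logarithmic rate.

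Section 2 explains the constants informally. Sections 3 and 4 give the model and the mechanism, and Section 5 states the main theorem. Section 6 treats uncertain forecasts and other constraints. Proofs are in the Appendix.

## 2. An illustrative calculation

The argument in this section is heuristic. Suppose that $s$ more arrivals are expected. The number of them in the top fraction $p$ has standard deviation $\sqrt{ps}$. If it turns out low, the planner has a surplus that she cannot freely spend. To protect herself she overspends early, so as to carry a deficit $D(s)=\sqrt{ps\,h(s)}$. A surplus then occurs with probability about $e^{-h(s)/2}$.

There are three remedies for a surplus of order $\sqrt s$.

- *Waste it.* This costs about $\sqrt s$.
- *Reopen*, by admitting a further band of ranks of width $1/\sqrt s$. The chance of this must be offered in advance, by lottery, to all $N/\sqrt s$ earlier applicants in the band. Each such treatment loses about $1/\sqrt s$, so the cost is $N/s$.
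- *Recall* $\sqrt s$ recently refused applicants. Each has waited about $s/N$ years, so the cost is $s^{3/2}/N$.

The planner should choose $e^{h(s)/2}$ to match the cost of the cheapest available remedy. In the three cases of the table this gives

$$
h_1(s)=\log s,\qquad h_2(s)=\min\Big\{\log s,\ 2\log\frac Ns\Big\},\qquad h_3(s)=\min\Big\{2\log^+\frac{s^{3/2}}N,\ 2\log\frac Ns\Big\}. \tag{2.1}
$$

The deficit is repaid by refusing deserving applicants at the rate $D'(s)$. This costs

$$\frac\kappa2\int D'(s)^2\,ds\approx\frac{\kappa p}8\int h(s)\,\frac{ds}s .$$

Under a public cutoff the refusals can never be suspended. Only $D-sD'\approx D/2$ is then available as protection, so the deficit doubles and the cost quadruples. Setting $a_1=4$ and $a_2=a_3=1$, we are led to

$$
K_k:=\frac{a_k}{8\log^2N}\int_1^Nh_k(s)\,\frac{ds}{s},\qquad (K_1,K_2,K_3)=\Big(\frac14,\frac1{24},\frac1{120}\Big). \tag{2.2}
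$$

## 3. General setup

We scale time so that the year is $[0,N]$ and needs arise at the times $T_i$ of a unit rate Poisson process. Individual $i$ has a verifiable rank $U_i$, drawn independently and uniformly from $[0,1]$. Low ranks benefit most. The planner can provide $b=\lfloor pN\rfloor$ treatments, where $p\in(0,1)$ is fixed.

If $i$ is treated at time $S_i\in[T_i,N]$, her own payoff is $e^{-\delta S_i/N}$ and social welfare rises by

$$r(U_i)-\gamma\,(S_i-T_i)/N .$$

Here $\delta\ge0$ is her annual discount rate, and $\gamma>0$ is the annual loss in effectiveness. Both are fixed. If she is never treated, we set $S_i=\infty$ and both quantities are zero.

**Assumption 1.** *The function $r$ is bounded and non-increasing, with $r(p)>0$. It is differentiable at $p$, with $r'(p)=-\kappa<0$.*

Thus the budget binds, and treatment effects are heterogeneous at the margin. Expected welfare cannot exceed $N\int_0^pr(u)\,du$. The regret $\mathcal L$ is the amount by which it falls short.

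### 3.1. Mechanisms and outcomes

Each individual may apply once, at any time from $T_i$ onwards. The planner observes her rank but not $T_i$. A mechanism specifies whom to treat, when, and what to disclose.

An *outcome* is a collection of treatment times $S_i$, at most $b$ of which are finite. These must be stopping times of a filtration $(\mathcal F_t)$ that records past needs, and the needs after $t$ must be independent of $\mathcal F_t$. For an individual with $(T_i,U_i)=(t,u)$, let $\bar\pi(t,u)$ be the probability that she is ever treated, and let $V(t,u)$ be her expected payoff.

Conditional on her own need, the needs of the others still form the same Poisson process. She can therefore obtain the payoff of any later individual of her rank by imitating that individual. So in every Bayes–Nash equilibrium of every mechanism,

$$V(t,u)\text{ is non-increasing in }t\text{ for each }u. \tag{3.1}$$

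Our lower bounds use no other property of equilibrium. We consider three nested classes.

- $\mathcal M_3$ contains all outcomes that satisfy (3.1).
- $\mathcal M_2$ contains those that also have $S_i\in\{T_i,\infty\}$.
- $\mathcal M_1$ contains those in which $i$ is treated, at once, if and only if $U_i\le c_{T_i-}$, for an adapted, non-increasing cutoff $c_t\in[0,1]$.

### 3.2. Delay-proofness

Our mechanisms satisfy a much stronger condition than (3.1). Suppose that everyone else applies at once. Let $\pi_t(u)$ be the expected payoff, discounted to time $t$, of an additional individual of rank $u$ who applies just after the history $\mathcal F_t$. When decisions are immediate, this is her treatment probability.

We call a mechanism *delay-proof* if $e^{-\delta t/N}\pi_t(u)$ is a right-continuous supermartingale for every $u$. By optional stopping, applying at once is then an equilibrium, whatever part of the history is disclosed.

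A non-negative supermartingale stays at zero once it gets there. Hence a cutoff rule is delay-proof exactly when the cutoff never rises, which explains the definition of $\mathcal M_1$.

## 4. The mechanism

Fix $k\in\{1,2,3\}$, and write $h=h_k$, $a=a_k$ and $L=\log N$. From now on $s=N-t$ is the time remaining, $Z$ is the remaining budget, and $X=Z-ps$ is the surplus.

### 4.1. Tuning parameters

Choose $\eta\in(0,1)$, and then a small $\epsilon>0$ depending on $\eta$ and $p$. Set $\rho=1-\eta/4$ and $\theta=(\epsilon/11)^2$.

Let $s_j=\rho^jN/2$, and let $J$ be the largest index with $s_J\ge L^{3/2}$. For $j<J$, *stage $j$* runs from $s=s_j$ to $s=s_{j+1}$ and has length $\ell_j=s_j-s_{j+1}$. Define

$$
D_j=\sqrt{a\,p\,s_j\,(h(s_j)+\eta L)},\qquad \bar g_j=\frac{D_j-D_{j+1}}{\ell_j},\qquad y_j=\sqrt{p\,s_j\,(h(s_j)+\eta L/4)},
$$

$$
w_j=\frac4\theta\sqrt{L/s_j},\qquad q=N^{-\epsilon^2/2},\qquad q_j=e^{-h(s_j)/2}N^{-\eta/8}.
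$$

Each stage is assigned a remedy:

- If $k=1$, it is *waste*.
- If $k=2$, it is *reopen* when $s_j>N^{2/3}$, and *waste* otherwise.
- If $k=3$, it is *reopen* when $s_j>N^{4/5}$, and *recall* otherwise.

Let $\mathcal R$ be the set of stages whose remedy is to reopen.

### 4.2. The cutoff

Applicants at or below the current cutoff are treated at once. Over an interval with constant cutoff $c$, the *shortfall* is $c$ times the elapsed time, minus the number of arrivals with rank at most $c$. To *close* is to stop all treatment for good. The program always closes when the budget is exhausted or $\lceil2N\rceil$ applications have been handled.

**Algorithm 1.**

*Step 0 (Opening).* Until $s=s_0$, use the cutoff $p+10\sqrt{L/N}$. Then close if $X>-D_0$.

*Step 1 (Tightening).* Let $X_j$ be the surplus at the start of stage $j$. During the stage use the cutoff

$$c_j=p-g_j,\qquad g_j=\bar g_j-(X_j+D_j)/s_j,$$

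closing if $c_j\le0$. If the shortfall in the stage reaches $\epsilon\sqrt{Ls_j}$, declare an *alarm* and go to Step 2. If $s_J$ is reached without an alarm, close.

*Step 2 (Holding).* After an alarm in stage $j$, set $c^*=c_j$ if $k=1$, and $c^*=p$ otherwise. Use the cutoff $c^*$ until $s=s':=\theta s_j$. Say that there is a *slump* if the shortfall over this step ends above $y_j$.

*Step 3 (Ending).* If there is no slump, wind down with cap $c^*$. Otherwise apply the remedy of stage $j$:

- *Waste:* keep the cutoff $c^*$ to the end.
- *Reopen:* wind down with cap $p+w_j$.
- *Recall:* treat individuals from the waiting list, most recent first, until $X\le-11\sqrt{Ls'}$ or the list is empty. Then wind down with cap $p$.

To *wind down* is to reset the cutoff at $s=s',s'/2,s'/4,\dots$ to the minimum of the cap and all values of $Z/s+11\sqrt{L/s}$ computed at these dates so far. The program closes at the first such date with $s<L^{3/2}$.

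### 4.3. Lotteries and the waiting list

If $k=1$, applicants above the cutoff are refused. If $k=2$, they are refused except in the following three cases.

(a) In Steps 0 and 1, rank $u>p$ is treated with probability
$$\psi(u)=\sum_{j\in\mathcal R}q_j\,\mathbb I\{u\le p+w_j\}.$$

(b) In stage $j$ of Step 1, rank $u\in(c_j,p]$ is treated with probability
$$M_t=\min\big\{1,\ P(\text{alarm in stage }j\mid\mathcal F_t)+(J-1-j)\,q\big\}.$$

(c) In Step 2, if $j\in\mathcal R$, rank $u\in(p,p+w_j]$ is treated with probability $P(\text{slump}\mid\mathcal F_t)$.

These conditional probabilities are computed from the Poisson arrivals alone, ignoring closure, so the definition is not circular.

If $k=3$, we keep (a) and (c) and modify (b). Let $R$ be the applicant's expected payoff, discounted to the present, if she is put on the list. She is listed with probability $1-M_t$, treated at once with probability $M_t-(1-M_t)R$, and otherwise refused. Her payoff is then exactly $M_t$. The value $R$ depends only on the rules for later applicants. Since at most $\lceil2N\rceil$ applicants are handled, it is defined by backward induction. We check in the Appendix that $R\le M_t$.

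## 5. Incentive and welfare properties

**Proposition 1.** *For each $k$ and $\eta$, all sufficiently small $\epsilon$ and all sufficiently large $N$, the mechanism of Section 4 is delay-proof and its outcome lies in $\mathcal M_k$.*

The following is our main result.

**Theorem 1.** *Suppose that Assumption 1 holds. For all fixed $\delta\ge0$ and $\gamma>0$,*

$$
\lim_{N\to\infty}\ \frac{\inf_{\mathcal M_k}\mathcal L}{\kappa p\log^2N}=
\begin{cases}1/4,&k=1,\\ 1/24,&k=2,\\ 1/120,&k=3.\end{cases}
$$

*The mechanism of Section 4 comes arbitrarily close to each limit when $\eta$ and then $\epsilon$ are taken small.*

The constants do not depend on $\delta$ or $\gamma$. The mechanism does not use $r$ or $\gamma$, and for $k\le2$ it does not use $\delta$ either. In those two cases the planner needs no estimate of the behavioral response.

With probability approaching one there is no alarm, so the cutoff never rises and nobody is recalled. The lotteries and the list matter because they give the planner an option in rare events, which lets her carry a smaller deficit in ordinary ones.

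For Example 1.3, let $c$ be the demand rate at the current price and $\int_0^cr(u)\,du$ the revenue rate. Non-decreasing prices are then the class $\mathcal M_1$. So the promise never to cut prices costs $(1/4+o(1))\,\kappa p\log^2N$.

## 6. Extensions

### 6.1. Seasonality and estimated ranks

A known seasonal arrival rate, bounded above and away from zero, is covered by a change of time. The proofs use only that the discount factor is non-increasing and bounded away from zero, and that the cost of delay lies between two positive multiples of $(S_i-T_i)/N$.

The rank may come from a score estimated on a past trial, provided the distribution of the score is known. Estimation error then has no effect on delay-proofness. Theorem 1 applies whenever the true mean effect at each estimated rank satisfies Assumption 1.

### 6.2. Uncertain forecasts and general constraints

AGS mainly work in the limit $N\to\infty$, where individual randomness vanishes but forecasts can remain uncertain. In a discrete version of that model, the optimal delay-proof policy with immediate decisions can be described exactly.

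Let $t=0,\dots,T$, and let public news be a filtration $(\mathcal F_t)$ on a finite probability space with no null states. The covariate $x$ takes finitely many values, as it does under an empirical distribution. A policy is an adapted treatment probability $\pi_t(x)\in[0,1]$. The planner maximizes

$$E\sum_{t,x}v_t(x)\pi_t(x)\quad\text{subject to}\quad\sum_{t,x}G_{it}(x)\pi_t(x)\le b_i\ \text{ in every state},\quad i=1,\dots,I. \tag{6.1}$$

The adapted weight $v_t(x)$ combines the arrival rate, the treatment effect and the planner's discount factor. The $G_{it}(x)$ and $b_i\ge0$ are arbitrary random variables. This covers heterogeneous costs, random revenue, borrowing limits, and capacity that is released at a given rate.

Delay-proofness now reads $\pi_t(x)\ge e^{-\delta}E[\pi_{t+1}(x)\mid\mathcal F_t]$, with $\pi_{T+1}=0$. For a set $O$ of opening dates, let

$$\chi_t(O)=\max\{e^{-\delta(t'-t)}:t'\in O,\ t'\ge t\},\qquad\max\emptyset=0,$$

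be the value of waiting for the next one. Given random multipliers $\phi_i\ge0$, define the net gain

$$\nu_t(x)=v_t(x)-E\Big[\sum_i\phi_iG_{it}(x)\,\Big|\,\mathcal F_t\Big].$$

**Theorem 2.** *A policy satisfying the constraints in (6.1) is an optimal delay-proof policy if and only if there exist multipliers $\phi_i\ge0$, each vanishing where its constraint is slack, and random sets $O(x)$, possibly using auxiliary randomization, such that almost surely*

$$O(x)\in\arg\max_O\sum_t\nu_t(x)\chi_t(O)\qquad\text{and}\qquad\pi_t(x)=E[\chi_t(O(x))\mid\mathcal F_t].$$

When $\delta=0$ this becomes

$$\pi_t(x)=P(\tau(x)\ge t\mid\mathcal F_t),\qquad \tau(x)\in\arg\max_{-1\le\tau\le T}\ \sum_{t\le\tau}\nu_t(x).$$

The planner simulates one future and finds the date on which, in hindsight, she should close the program to type $x$. She treats the applicant if that date has not passed. This resembles the probability matching of Thompson (1933), but here the randomization serves incentives rather than exploration. It gives an economic reason for stochastic policies, which AGS adopt for computation. For $\delta=0$, the representation of a supermartingale by a random time is classical (Azéma, 1972).

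## 7. Conclusion

We have found the leading term of the welfare cost of strategic delay, over all mechanisms and equilibria, in the annual budget problem. Theorem 1 concerns one resource, equal costs, one application per person and a planner who does not discount within the year. It is asymptotic on a logarithmic scale, and the tuning constants were chosen for the proof rather than for practice. Theorem 2 allows general linear constraints and discounting, but only in the large-market limit. The finite-$N$ cost in those settings remains open.

## Appendix A. Proofs of main results

Throughout, $N$ is large. The constant $C$ may change from line to line. It may depend on $p,r,\delta,\gamma,\eta,\epsilon$, but not on $N$, $s$ or $j$. The constant $C_\eta$ is also independent of $\epsilon$. All $o(1)$ terms are uniform over the stated ranges. We write $Z(s)$ for the budget left after all treatments up to time $N-s$.

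### A.1. Preliminaries

Adding and subtracting $r(p)$ for each treatment gives, for any outcome,

$$
\begin{aligned}
\mathcal L={}&\int_0^N\!\!\int_0^1|r(u)-r(p)|\;\big|\bar\pi(t,u)-\mathbb I\{u\le p\}\big|\,du\,dt\\
&+r(p)\big(pN-b+EZ(0)\big)+\frac\gamma N\,E\sum_{S_i<\infty}(S_i-T_i).
\end{aligned}\tag{A.1}
$$

All three terms are non-negative. By Assumption 1, $|r(u)-r(p)|$ lies between $C^{-1}|u-p|$ and $C|u-p|$. Hence the function

$$\Phi(g):=\int_{p-g}^p(r(u)-r(p))\,du$$

lies between $C^{-1}g^2$ and $Cg^2$, and $\Phi(g)\sim\kappa g^2/2$ as $g\to0$.

We use three standard tail bounds. The first two follow from the exponential martingale of a counting process, and also hold conditionally from a stopping time.

**(P1)** With cutoff $c$, the shortfall reaches $y$ within time $\ell$ with probability at most $\exp(-y^2/(2c\ell))$.

**(P2)** A counting process with intensity at most one deviates from its compensator by $y$ within time $s$ with probability at most $2\exp(-y^2/(2s+2y/3))$. At any stopping time, the probability that its compensator is at least $\lambda$ while the count is at most $\lambda/2$ is at most $e^{-\lambda/8}$.

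**(P3)** Let $A$ be Poisson with mean $\lambda\ge pN^\eta$, and let $\eta L\le h\le L$. If $P(A\le\lambda-y)\le CL^3e^{-h/2}$, then $y\ge(1-o(1))\sqrt{\lambda h}$.

The last holds because Stirling's formula gives $P(A\le\lambda-x\sqrt\lambda)\ge e^{-(1+o(1))x^2/2}$ for $x$ of order $\sqrt L$.

For completeness we verify the $O(\log N)$ benchmark with exogenous arrivals. Use the cutoff $c=Z/s$, and close when $s=1$ or $|c-p|\ge\min(p,1-p)/2$. The stopped process $c$ is a martingale with $E(c-p)^2\le2/s$. The program therefore closes before remaining time $s>1$ with probability at most $C/s$. The budget at closure is at most the time remaining, so (A.1) gives $\mathcal L\le C\log N$.

### A.2. Proof of Theorem 1: lower bounds

Take an outcome in $\mathcal M_k$. We may assume that $\mathcal L\le\kappa L^2$, since otherwise there is nothing to prove. Define

$$g(s)=p-\int_0^1\bar\pi(N-s,u)\,du,\qquad G(s)=\int_0^sg(\sigma)\,d\sigma .$$

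Since $r$ is non-increasing, the inner integral in (A.1) at $t=N-s$ is at least $\Phi(g(s))$. Therefore

$$\mathcal L\ge\int_0^N\Phi(g(s))\,ds. \tag{A.2}$$

Let $Q(s)$ be the number of individuals with $T_i\le N-s<S_i<\infty$. Counting the treatments after $N-s$ gives $EZ(s)-EZ(0)=EQ(s)+ps-G(s)$. Hence

$$G(s)\ge ps-EZ(s). \tag{A.3}$$

Fix $\eta\in(0,1/10)$, and let

$$\mathcal S=\{s\in[N^\eta,N^{1-\eta}]:\ h_k(s)\ge\eta L,\ \ EQ(s)\le L^3N/s\}.$$

By (A.1), $\int_0^NEQ(s)\,ds\le N\mathcal L/\gamma$. The condition on $Q$ thus removes a set of $ds/s$-measure at most $C/L$. Since $0\le h_k\le L$,

$$\int_{\mathcal S}h_k\,\frac{ds}s\ \ge\ \int_1^Nh_k\,\frac{ds}s-3\eta L^2-C. \tag{A.4}$$

We claim that

$$G(s)\ge(1-o(1))\sqrt{a_k\,p\,s\,h_k(s)}\qquad\text{for }s\in\mathcal S. \tag{A.5}$$

*Proof of (A.5) for $k=2,3$.* Fix $s\in\mathcal S$ and consider the needs that arise after $N-s$. Let $A$ count those with rank at most $p+s^{-1/2}$. Let $B$ count the remaining ones that are treated. Then $A$ is Poisson with mean $ps+\sqrt s$ and is independent of $Z(s)$. Moreover,

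$$Z(0)+B+Q(s)\ge(Z(s)-A)^+ .$$

Jensen's inequality, conditional on $A$, gives

$$EZ(0)+EB+EQ(s)\ \ge\ E\big(EZ(s)-A\big)^+\ \ge\ \sqrt s\;P\big(A\le EZ(s)-\sqrt s\big). \tag{A.6}$$

By (A.1), $EZ(0)\le CL^2$. Also by (A.1), the expected number of treated individuals with rank above $p+s^{-1/2}$, over the whole year, is at most $CL^2\sqrt s$.

We now use the incentive constraint. Since $e^{-\delta}\bar\pi\le V\le\bar\pi$, condition (3.1) implies $\bar\pi(t',u)\le e^\delta\bar\pi(t,u)$ for $t'\ge t$. Comparing the last $s$ units of time with the first $N-s$,

$$EB\le\frac{e^\delta s}{N-s}\,CL^2\sqrt s\le CL^2s^{3/2}/N .$$

If $k=2$ then $Q=0$, and the probability in (A.6) is at most $CL^2(s^{-1/2}+s/N)$. If $k=3$, it is at most $CL^3(N/s^{3/2}+s/N)$. In both cases it is at most $CL^3e^{-h_k(s)/2}$. By (P3),

$$ps-EZ(s)+2\sqrt s\ge(1-o(1))\sqrt{ps\,h_k(s)} .$$

Together with (A.3), this proves (A.5).

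*Proof of (A.5) for $k=1$.* Let $s\in[N^\eta,N]$, and let $c(s)$ be the cutoff with time $s$ remaining. Let $A_c$ count the later needs with rank at most $c$. Since the cutoff never rises,

$$Z(0)\ge(Z(s)-A_{c(s)})^+ .$$

The pair $(Z(s),c(s))$ is independent of later needs, so

$$E[A_{c(s)}\mid A_p]=s\,Ec(s)+\alpha\,(A_p-ps),\qquad \alpha=1-E(p-c(s))^+/p .$$

Monotonicity of the cutoff and (A.1) give $s\,[E(p-c(s))^+]^2\le CL^2$. Hence $\alpha=1-o(1)$.

Put $Y(s)=s\,Ec(s)-EZ(s)$. Jensen's inequality, conditional on $A_p$, gives

$$CL^2\ge EZ(0)\ge\sqrt s\;P\big(\alpha(ps-A_p)\ge Y(s)+\sqrt s\big).$$

By (P3), $Y(s)\ge(1-o(1))\sqrt{ps\log s}$.

For almost every $s$ we have $g(s)=p-Ec(s)$. So (A.3) yields

$$-\frac{d}{ds}\frac{G(s)}s=\frac{G(s)-sg(s)}{s^2}\ge\frac{Y(s)}{s^2}.$$

Integrating from $s$ to $N$, and using $G(N)\ge0$,

$$\frac{G(s)}s\ge(2-o(1))\sqrt{p\log s}\,\big(s^{-1/2}-N^{-1/2}\big).$$

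For $s\le N^{1-\eta}$ this is (A.5).

*Conclusion.* Let $\tilde g=g\,\mathbb I\{|g|\le1/L\}$ and $\tilde G(s)=\int_0^s\tilde g$. By (A.2),

$$|G-\tilde G|\le L\int_0^N g^2\le CL^3 ,$$

so (A.5) also holds for $\tilde G$. Hardy's inequality states that $\int_0^N(\tilde G/s)^2\,ds\le4\int_0^N\tilde g^2\,ds$. Therefore

$$\mathcal L\ge\Big(\frac\kappa2-o(1)\Big)\int_0^N\tilde g^2\,ds\ \ge\ (1-o(1))\,\frac{\kappa p\,a_k}8\int_{\mathcal S}h_k\,\frac{ds}s .$$

By (A.4) and (2.2), letting $N\to\infty$ and then $\eta\to0$ proves the three lower bounds. $\square$

### A.3. Proof of Proposition 1

We begin with a pathwise property of Step 1.

**Lemma 1.** *For $\epsilon$ small and $N$ large, the following hold until closure. The $g_j$ are increasing, and $g_j\ge\bar g_j/2>0$. At an alarm in stage $j$,*

$$Z-c^*s\le-y_j-\epsilon\sqrt{Ls_j}. \tag{A.7}$$

*Proof.* The function $h$ is Lipschitz in $\log s$, and $\eta L\le h+\eta L\le2L$. Hence

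$$\frac{D_{j+1}}{D_j}=\sqrt\rho+o(1),\qquad \bar g_j=\frac{1+o(1)}{1+\sqrt\rho}\,\frac{D_j}{s_j},\qquad\frac{\bar g_{j+1}}{\bar g_j}=\rho^{-1/2}+o(1). \tag{A.8}$$

In particular, $\bar g_j$ and $\bar g_{j+1}-\bar g_j$ are both of exact order $\sqrt{L/s_j}$, with constants independent of $\epsilon$.

Put $m_j=(X_j+D_j)/s_j$, so that $g_j=\bar g_j-m_j$. Suppose that stage $j$ is completed without an alarm, and let $n_j$ be the number of treatments in it. Then $X_{j+1}=X_j+p\ell_j-n_j$, which rearranges to

$$m_{j+1}=m_j+(c_j\ell_j-n_j)/s_{j+1}. \tag{A.9}$$

Lotteries only add to $n_j$, so $c_j\ell_j-n_j\le\epsilon\sqrt{Ls_j}$. Step 0 ensures that $m_0\le0$. It follows that

$$m_{j+1}-m_j\le2\epsilon\sqrt{L/s_j},\qquad m_j\le C_\eta\,\epsilon\sqrt{L/s_j}.$$

For small $\epsilon$ this proves the claims about $g_j$.

Now consider an alarm. If $k=1$,

$$Z-c_js\le X_j+g_js_j+\epsilon\sqrt{Ls_j}=-D_j+\bar g_js_j+\epsilon\sqrt{Ls_j}.$$

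If $k=2$ or $3$, then since $g_j>0$,

$$Z-ps\le X_j+g_j\ell_j+\epsilon\sqrt{Ls_j}=-D_{j+1}+m_js_{j+1}+\epsilon\sqrt{Ls_j}.$$

By (A.8), both right-hand sides are at most

$$-(\sqrt\rho-o(1))\sqrt{ps_j(h(s_j)+\eta L)}+C_\eta\,\epsilon\sqrt{Ls_j}.$$

Our choice of $\rho$ gives $\rho(h+\eta L)\ge h+\eta L/2$. Also $\sqrt{ps_j(h(s_j)+\eta L/2)}-y_j\ge C_\eta^{-1}\sqrt{Ls_j}$. So (A.7) holds for small $\epsilon$. $\square$

If $k=1$, Lemma 1 shows that the cutoff never rises, and we are done. Let $k\ge2$.

By (P1), an alarm has conditional probability at most $q$ at the start of each stage. After an alarm in stage $j$, a slump has conditional probability at most $\exp(-y_j^2/(2ps_j))=q_j$.

It follows that $M$ is a supermartingale in Step 1. Within a stage, it is the minimum of one and a martingale. Between stages, the new alarm probability is at most $q$, while the constant term falls by $q$.

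An applicant with rank above $c_j$ does not affect the shortfall, and she can be recalled only after an alarm. Thus $R\le M_t$, and the probabilities in Section 4.3 are valid. Also $\psi\le1$ for large $N$, because $q_j=(s_j/N)N^{-\eta/8}$ for $j\in\mathcal R$.

We now check each rank, ignoring closure for the moment.

*Ranks $u\le p$.* The payoff $\pi_t(u)$ equals one until the first stage, if any, with $c_j<u$. It then drops to $M_t$. At an alarm $M_t=1$, and the payoff stays at one in Step 2. Afterwards it is non-increasing.

*Ranks $u>p$.* The payoff is one or $\psi(u)$ in Step 0, and $\psi(u)$ in Step 1. At an alarm in stage $j$ it becomes

$$\mathbb I\{j\in\mathcal R,\ u\le p+w_j\}\;P(\text{slump}\mid\mathcal F_t).$$

This starts at or below $\psi(u)$ and is a martingale in Step 2. In Step 3 the payoff is non-increasing, and is at most the terminal value of that martingale.

In both cases $\pi_t(u)$ is a non-negative supermartingale, which we take to be right-continuous. Closure and discounting multiply it by non-negative, adapted, non-increasing factors, and this preserves the property. Taking expectations gives (3.1). $\square$

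### A.4. Proof of Theorem 1: upper bounds

Set $M=\psi=0$ if $k=1$. Note that $J\le CL$. From the formula for $q_j$ on $\mathcal R$,

$$\int_p^1\psi\le N^{-1/2},\qquad N\int_p^1|r-r(p)|\,\psi\le CN\sum_{j\in\mathcal R}q_jw_j^2=o(1). \tag{A.10}$$

**Reduction to a pathwise cost.** Ranks above $p$ are treated at once or never. After Step 0 they have $\bar\pi\le\psi$, by the supermartingale property. So they contribute $O(L)$ to the first term of (A.1).

Let $c_t$ be the cutoff in force, set to zero after closure. Then $\mathcal L\le E\Lambda+CL$, where

$$\Lambda=\int_0^N\Phi\big((p-c_t)^+\big)\,dt+r(p)Z(0)+\frac\gamma N\sum_{S_i<\infty}(S_i-T_i)\ \le\ CN .$$

**A likely event.** A *phase* is any of the following: Step 0, a stage, Step 2, an interval of the wind-down, or the final stretch under *waste*. Phases end early at an alarm or at closure. There are at most $CL$ of them, and each begins with remaining time $s\ge L$.

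The *noise* of a phase is the largest deviation, during the phase, of its count of immediate treatments from the compensator. By (P2), the noise exceeds $3\sqrt{Ls}$ with probability at most $2N^{-9/4}$.

Call a completed stage $j$ *calm* if:

- $M_t\le1/L$ throughout the stage;
- its noise $\zeta_j$ is at most $\epsilon\sqrt{Ls_j}$;
- when $k=3$, at least $g_j\ell_j/4$ individuals are listed in it.

Given the past, the first condition fails with probability at most $LJq$, by the maximal inequality for supermartingales. The other two are controlled by (P2). For the third we use that the listing intensity is $(1-M_t)g_j$ and that $g_j\ell_j\ge C^{-1}L^{5/4}$. So, given the past, a stage is completed and not calm with probability at most $N^{-1/C}$.

Let $\Omega$ be the event that:

- every phase has noise at most $3\sqrt{Ls}$;
- fewer than $2N$ needs arise;
- at most $d$ completed stages are not calm.

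The last condition fails with probability at most $(JN^{-1/C})^{d+1}$. For a large enough constant $d$, we therefore have $P(\Omega^c)\le C/N$. Thus $\Omega^c$ contributes $O(1)$ to $E\Lambda$, and we work on $\Omega$ from now on.

**Steps 0 to 2.** Step 0 ends with

$$-C\sqrt{LN}\le X_0\le-2\sqrt{LN}\le-D_0 ,$$

so the program does not close there.

Put $\mu_j=(-m_j)^+\sqrt{s_j/L}$. Then $\mu_0\le C$ and

$$g_j\le\bar g_j+\mu_j\sqrt{L/s_j}. \tag{A.11}$$

The treatment intensity in stage $j$ is at most $c_j+g_jM_t+\int_p^1\psi$. Hence (A.9) and (A.10) give

$$\mu_{j+1}\le\sqrt\rho\,\mu_j+C(1+\mu_j)\sup_{\text{stage }j}M_t+\frac{2(\zeta_j+\sqrt{s_j})}{\sqrt{Ls_j}} .$$

For a calm stage this implies

$$\mu_{j+1}\le\rho^{1/4}\mu_j+3\epsilon. \tag{A.12}$$

For any other completed stage it implies $1+\mu_{j+1}\le C(1+\mu_j)$. There are at most $d$ such stages, so $\mu_j\le C$ throughout.

Consequently $g_j\le C\sqrt{L/s_j}=o(1)$, and $|X|\le C\sqrt{Ls}$ in Steps 0 and 1. The same bound holds in Step 2, where the intensity lies between $c^*$ and $p+w_j$. Since $s\ge\theta L^{3/2}$, the budget stays positive. Thus there is no premature closure.

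**The start of the wind-down.** We claim that the cap is at least $Z(s')/s'+11\sqrt{L/s'}$. Note that $11\sqrt{Ls'}=\epsilon\sqrt{Ls_j}$. If there is no slump, the claim follows directly from (A.7).

If there is a slump, (A.7) and the noise bound still give $Z(s')-c^*s'\le3\sqrt{Ls_j}$. Under *reopen*, the claim then follows from the definition of $w_j$.

Under *recall*, at most $4\sqrt{Ls_j}$ listed individuals are needed. A calm stage $i$ lists at least $C^{-1}\sqrt{Ls_i}$. This is enough whenever $j-i\ge d'$, for a suitable constant $d'$. The stages $j-d'-d,\dots,j-d'$ exist because $s_j\le N^{4/5}$, and at least one of them is calm. So the list is long enough, which proves the claim. Moreover, everyone recalled has waited at most $Cs_j$. The cost of delay is therefore at most $C\sqrt L\,s_j^{3/2}/N$.

**The wind-down.** Suppose that the cutoff set at $s$ equals $f(s):=Z(s)/s+11\sqrt{L/s}$. The next interval has $f(s)s/2-\xi$ treatments, where $|\xi|\le3\sqrt{Ls}$. Thus

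$$f(s/2)-f(s)=-11(2-\sqrt2)\sqrt{L/s}+2\xi/s\ \in\ \big[-13\sqrt{L/s},\,0\big].$$

By induction, the cutoff equals $f(s)$ at every reset and lies within $C\sqrt{L/s}$ of $p$. The budget lasts until the scheduled closure, when it is at most $CL^{3/2}$. Each interval contributes at most $CL$ to $\Lambda$.

**Waste.** Under this remedy $|Z-c^*s|\le C\sqrt{Ls_j}$ until the program ends. So the unspent budget and the length of any closed period are both at most $C\sqrt{Ls_j}$.

**Adding up.** We have shown that on $\Omega$, $\Lambda$ is at most $CL^2$ plus an extra term after a slump in stage $j$. The extra term is $C\sqrt{Ls_j}$ under *waste* and $C\sqrt L\,s_j^{3/2}/N$ under *recall*. Such a slump has probability at most $q_j$. By (2.1) and the assignment of remedies, the extra terms have total expectation at most

$$CJ\sqrt L\,N^{-\eta/8}=o(1).$$

With probability $1-o(1)$, the event $\Omega$ holds, there is no alarm and every stage is calm. All other histories therefore contribute $o(L^2)$ to $E\Lambda$. On these likely histories,

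$$\Lambda\le\Big(\frac\kappa2+o(1)\Big)\sum_j\ell_jg_j^2+CL^{3/2}.$$

By (A.8), (2.2) and the inequality $1-\rho\le\log(1/\rho)$,

$$\sum_j\ell_j\bar g_j^2=\frac{(1+o(1))\,a\,p}{(1+\sqrt\rho)^2}\sum_j(1-\rho)\big(h(s_j)+\eta L\big)\le\frac{p\,(8K_k+4\eta+o(1))}{(1+\sqrt\rho)^2}\,L^2 .$$

By (A.12), $\mu_j\le C\rho^{j/4}+C_\eta\epsilon$. Hence

$$\sum_j\ell_j\mu_j^2L/s_j\le CL+C_\eta\epsilon^2L^2 .$$

Combining these bounds through (A.11) and the triangle inequality, we obtain

$$\limsup_{N\to\infty}\frac{\mathcal L}{L^2}\le\frac\kappa2\left(\frac{\sqrt{p\,(8K_k+4\eta)}}{1+\sqrt\rho}+C_\eta\,\epsilon\right)^2 .$$

As $\epsilon\to0$ and then $\eta\to0$, the right-hand side tends to $\kappa pK_k$. $\square$

### A.5. Proof of Theorem 2

Fix $x$ and drop it from the notation. We first show that the delay-proof policies are exactly the processes $E[\chi_t(O)\mid\mathcal F_t]$, where $O$ is a random set.

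Any such process is delay-proof, because $\chi_t\ge e^{-\delta}\chi_{t+1}$ on every path.

Conversely, let $\pi$ be delay-proof, and put $m_t=e^{-\delta}E[\pi_{t+1}\mid\mathcal F_t]$. Since $m_t\le\pi_t\le1$, there is an adapted $\alpha_t\in[0,1]$ with

$$\pi_t=\alpha_t+(1-\alpha_t)m_t .$$

Using independent auxiliary uniform variables, put each $t$ in $O$ with probability $\alpha_t$. We have

$$\chi_t(O)=\mathbb I\{t\in O\}+\mathbb I\{t\notin O\}\,e^{-\delta}\chi_{t+1}(O).$$

Backward induction then gives $E[\chi_t(O)\mid\mathcal F_t]=\pi_t$.

The planner's problem is a finite linear program. By duality, a feasible policy is optimal if and only if there are multipliers satisfying complementary slackness for which, for each $x$, it maximizes $E\sum_t\nu_t\pi_t$ over delay-proof policies. Since $\nu$ is adapted, the representation above gives

$$E\sum_t\nu_t\pi_t=E\sum_t\nu_t\chi_t(O)\le E\max_{O'}\sum_t\nu_t\chi_t(O').$$

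The right-hand side is attained by choosing $O$ to be a maximizer in each state. Hence $\pi$ maximizes the left-hand side if and only if its set $O$ is almost surely a maximizer. $\square$
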